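# GEOMETRIC PROGRAMMING: SHARP SEMIDEFINITE BLOCK SIZES FOR SEMIALGEBRAIC PROGRAMS WITH $l_p$ CURVATURE

Claude

*Autonomous unpublished manuscript*

In the geometric programming of Duffin, Peterson and Zener [1], a class of programs is governed by one inequality. Peterson and Ecker [2] found the inequality for programs built from the functions

$$h(x)=\sum_{i=1}^n p_i^{-1}|x_i|^{p_i},\qquad p_i>1,$$

and it let them handle convex quadratic constraints and $l_p$-approximation together. For rational exponents these programs are second-order cone programs [3], but that reduction depends on the explicit formula for $h$. Here we give up the formula and keep only the curvature. Fix a vector $\mathbf p$ of rational exponents $p_i>1$. A function $f:\mathbb R^n\to\mathbb R$ is *of class* $\mathbf p$ if it is semialgebraic and both $f-\mu h$ and $Lh-f$ are convex for some $0<\mu\le L$. We prove that every such function has an exact semidefinite representation, and we determine for each $\mathbf p$ the smallest block size that serves the whole class. If all exponents are at least 2, then $2\times2$ blocks suffice. Below 2, the required size grows by one for every two distinct exponents.

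The two convexity conditions are known as relative strong convexity and relative smoothness ([4], [5]). A convex semialgebraic set need not have any semidefinite representation (Scheiderer [6]), and large blocks cannot always be replaced by small ones (Fawzi [7], Averkov [8]). The closest positive results concern compact sets with Nash-smooth, positively curved boundary (Helton and Nie [9], Scheiderer [10]), plane sets (Scheiderer [11]), and convex hulls of monomial curves (Averkov and Scheiderer [12]). A function of class $\mathbf p$ may have any number of variables and need not be twice differentiable. When $p_i\ne2$, its curvature also vanishes or becomes infinite along $x_i=0$.

The geometric inequality belonging to $f$ is

$$\langle x,y\rangle\le\lambda f(x)+\tilde f(y,\lambda),\qquad\lambda\ge0.\tag{1}$$

Here $\tilde f(y,\lambda)=\lambda f^*(y/\lambda)$ for $\lambda>0$, where $f^*$ is the conjugate function, $\tilde f(0,0)=0$, and $\tilde f=+\infty$ elsewhere. For $f=h$ this is, up to affine terms and a translation, the inequality of [2]. It leads to the following pair of programs, in which $f_k$ is of class $\mathbf p^k$.

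PRIMAL PROGRAM A. Minimize $G_0(x)$ over all $x$ with $G_k(x)\le0$ for $k=1,\dots,r$, where

$$G_k(x)=f_k(A_kx-b_k)+\langle c_k,x\rangle-d_k.$$

DUAL PROGRAM B. Maximize

$$-\sum_{k=0}^r\{\tilde f_k(y_k,\lambda_k)+\langle b_k,y_k\rangle+d_k\lambda_k\}$$

over all $y_k,\lambda_k$ with $\lambda_0=1$ and $\sum_k(A_k^ty_k+\lambda_kc_k)=0$.

The *degree* of a convex set is the least $k$ for which it is a linear image of the solution set of finitely many linear matrix inequalities of order at most $k$. This is the semidefinite extension degree of [8]. Degree at most 2 means second-order cone representable. Let $\ell$ be the number of distinct values among $2,p_1,\dots,p_n$, *all values greater than 2 being counted as one*, and put

$$\kappa=\min(n,\ell),\qquad D(\mathbf p)=1+\lceil\kappa/2\rceil.$$

The first theorem decomposes the gap in (1).

**THEOREM 1.** *Let $f$ be of class $\mathbf p$, and let $D=D(\mathbf p)$. There are finitely many semialgebraic maps $a_\nu,b_\nu:\mathbb R^n\to\mathbb R^D$, not necessarily continuous, such that for all $x$ and $y$*

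$$f(x)+f^*(y)-\langle x,y\rangle=\sum_\nu\langle a_\nu(x),b_\nu(y)\rangle^2.\tag{2}$$

*The epigraphs of $f$ and $\tilde f$ have degree at most $D$.*

The second theorem shows that this bound is attained for every exponent vector.

**THEOREM 2.** *For every $\mathbf p$ there is a function of class $\mathbf p$ whose epigraph has degree exactly $D(\mathbf p)$.*

For example, $D(3/2,2,3)=3$, although $h$ itself needs only second-order cones. Also $D(3,4,5,6,7)=2$, while the five conjugate exponents give $D=4$. The asymmetry arises because $p_i>2$ forces $\partial f/\partial x_i$ to be constant on the hyperplane $x_i=0$, and $p_i<2$ does not.

For programs the conclusion is as follows.

**THEOREM 3.** (I) *With additional variables, programs A and B are semidefinite programs whose blocks have order at most $\max_kD(\mathbf p^k)$.*

(II) *All functions of class $\mathbf p$ have second-order cone representable epigraphs if, and only if, one of the following holds: $n\le2$; all $p_i\ge2$; or all $p_i$ lie in $\{p,2\}$ for a single $p<2$.*

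Thus second-order cones suffice whenever each $f_k$ has a single exponent, as in the two applications of [2]. We obtain no bound on the number of blocks.

We turn to the proofs. The passage from (2) to a representation is that of Gouveia, Parrilo and Thomas [13]. We prove (2) locally, at each pair of ultrafilters, following Scheiderer's method of tensor evaluation [11]. The main work is to reduce the gap there to homogeneous functions of two variables. Descartes' rule of signs then determines $D$.

All sets and functions below are semialgebraic, and $C$ denotes a positive constant that may change. A prime marks a function of a second point, and $\delta\phi=\phi'-\phi$. A *kernel* is a finite sum $\sum\phi_k\psi_k'$, and its *rank* is the least possible number of terms. Let $\Sigma_k$ be the cone of finite sums of squares of kernels of rank at most $k$.

A *form* is a finite sum $\sum c_\beta t^{2-\beta}t'^{\beta}$ on $t,t'\ge0$, with rational $\beta\in[0,2]$. Its rank is its number of terms. Sign changes are counted in order of increasing $\beta$. With $\alpha=2-\beta$, define

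$$Y_\beta=\tfrac\alpha2t^2+\tfrac\beta2t'^2-t^\alpha t'^\beta,\qquad E_\beta=t^\alpha t'^\beta-t^2-\beta t\,\delta t,\qquad T_\beta=E_\beta-\tbinom\beta2(\delta t)^2.\tag{3}$$

Then $E_\beta=\frac\beta2(\delta t)^2-Y_\beta$, and $T_\beta$ vanishes to third order on $t=t'>0$. Also $E_1=0$ and $E_2=(\delta t)^2$.

**LEMMA 1.** (I) *A nonnegative form with at most $2k$ sign changes lies in $\Sigma_{k+1}$.*

(II) *For $0<\beta<2$ and large $C$, both $CY_\beta-(\delta t)^2$ and $C(\delta t)^2-Y_\beta$ lie in $\Sigma_2$.*

PROOF. Setting $t=1$ and $t'=\tau^M$, for suitable $M$, turns a form into a polynomial in $\tau$.

(I) The use of Schur polynomials here comes from [12]. Consider the polynomials that are nonnegative for $\tau>0$ and whose coefficients are zero or have the same signs as the given ones. They make up a closed pointed cone, so it suffices to treat an extreme element $P$, say with $m$ terms.

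It has at least $m-1$ positive zeros, counted with multiplicity. Otherwise an independent polynomial $P_1$ with the same exponents would share those zeros, and $P\pm\epsilon P_1$ would lie in the cone. By Descartes' rule there are exactly $m-1\le2k$ positive zeros $\tau_j$, and they determine $P$ up to a factor. The bialternant formula therefore shows that $P$ is a positive multiple of $\prod(\tau-\tau_j)$ times a Schur polynomial in $\tau,\tau_1,\dots,\tau_{m-1}$. The product is the square of a polynomial with at most $k+1$ terms, and the Schur polynomial has nonnegative coefficients.

(II) The polynomial $Y_\beta/(\tau-1)^2$ has degree $2M-2$, and all its coefficients are positive. This holds also for $Y_1=\frac12(\delta t)^2$. Compare coefficients. ∎

Now let each of the two points move along a filter. A *rectangle* is a product of members of the two filters, and each relation between kernels need only hold on some rectangle. Write $F\preceq G$ if $G-F\in\Sigma_2$. Fix $N\in\Sigma_2$.

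A kernel $F$ is *dominated* if $\pm F\preceq CN$ for some $C$. It is *negligible* if $\pm F\preceq\epsilon N$ for every $\epsilon>0$. We write $F\equiv G$ if $F-G$ is negligible. A *difference* is a kernel $\psi'-\phi$. It is *moderate* if its square is dominated, and *small* if its square is negligible.

Let $\mathcal A$ be the ring of kernels $\sum\phi_k\psi_k'$ whose factors have finite limits. Let $\mathcal J$ be the $\mathcal A$-module generated by the moderate differences. Let $\mathcal J_0$ be the submodule generated by the small differences and by the products $e\Delta$ with $\Delta$ moderate, $e\in\mathcal A$ and $\lim e=0$.

**LEMMA 2.** *Let $e\in\mathcal A$.*

(I) *If $F$ is dominated, then $eF\equiv(\lim e)F$.*

(II) *A product of two elements of $\mathcal J$ is dominated. It is negligible if one of them lies in $\mathcal J_0$.*

(III) *If $\Delta$ is a difference, $e\Delta\in\mathcal J_0$ and $\lim e\ne0$, then $\Delta$ is small.*

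PROOF. If $\lim e>0$, then $e$ is a sum of products of nonnegative functions, so $e\Sigma_2\subset\Sigma_2$ (compare [11, Proposition 3.5]). Indeed, $e-\lim e$ is a sum of products $\phi\psi'$ in which one factor tends to zero. For each of them we use

$$2(uv+\phi\psi')=(u+\phi)(v+\psi')+(u-\phi)(v-\psi'),$$

with constants $u\ge|\phi|$ and $v\ge|\psi'|$ such that $uv$ is small.

For (I) we may assume $\lim e=0$, and then

$$2(\epsilon CN\pm eF)=(\epsilon+e)(CN\pm F)+(\epsilon-e)(CN\mp F)\in\Sigma_2.$$

Differences form a vector space, so $\pm2\Delta_1\Delta_2\preceq u\Delta_1^2+u^{-1}\Delta_2^2$ for every $u>0$. With (I), this gives (II). Finally $\Delta^2\preceq Ce^2\Delta^2$, which gives (III). ∎

**LEMMA 3.** *Let $t,t'\ge0$ be functions of the first and second point, with $\delta t$ moderate. Then $E_\beta(t,t')$ and $T_\beta(t,t')$ are dominated, and they are negligible if $\delta t$ is small. If $u=t\rho$ and $u'=t'\rho'$, where $\rho,\rho'\to1$ and $\delta u$ is moderate, then*

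$$T_\beta(u,u')\equiv T_\beta(t,t').$$

PROOF. The first assertions follow from Lemma 1(II). Put $\Delta=\delta u-\delta t$, so that $t\,\delta\rho-\Delta\in\mathcal J_0$. Write $\rho=\tau^M$ and $\rho'=\tau'^M$, with $M$ and $M\beta$ positive integers. Then $\delta\rho=e\,\delta\tau$ and $E_\beta(\rho,\rho')=e_1(\delta\tau)^2$, where $e,e_1\in\mathcal A$ have limits $M$ and $M^2\binom\beta2$.

Lemma 2(III), applied to $\delta(t(\tau-1))-\Delta/M$, gives $t\,\delta\tau-\Delta/M\in\mathcal J_0$. Now expand

$$u^\alpha u'^\beta=\bigl(t^2+\beta t\,\delta t+E_\beta(t,t')\bigr)\bigl(\rho^2+\beta\rho\,\delta\rho+e_1(\delta\tau)^2\bigr)$$

and subtract $u^2+\beta u\,\delta u$. By Lemma 2,

$$E_\beta(u,u')\equiv E_\beta(t,t')+\tbinom\beta2(2\Delta\,\delta t+\Delta^2),$$

as required. ∎

We next choose coordinates. A *Lipschitz graph* in $\mathbb R^d$ expresses one coordinate as a Lipschitz function, defined on all of $\mathbb R^{d-1}$, of the others. We use the following standard consequence of Lipschitz cell decomposition [14] and Lipschitz extension:

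(L) *A nowhere dense semialgebraic subset of $\mathbb R^d$ is contained in finitely many semialgebraic Lipschitz graphs.*

Let $\mathfrak r$ be an ultrafilter of semialgebraic subsets of $\mathbb R^d$, all of whose members have interior points. The symbols $O$ and $o$ refer to $\mathfrak r$, and two functions are *comparable* if each is $O$ of the other. Suppose that the coordinates $z_1,\dots,z_d$ are positive along $\mathfrak r$. A *monomial* is $z^\gamma$ with $\gamma\in\mathbb Q^d$, and it is *infinitesimal* if it tends to zero along $\mathfrak r$. A *region* is a set

$$\{z>0:\ s_1<\epsilon,\dots,s_m<\epsilon\},$$

where the $s_k$ are infinitesimal monomials. Regions belong to $\mathfrak r$. They are convex in logarithmic coordinates, hence connected.

The next lemma is a variant of the preparation theorems of Parusiński [15] and Lion and Rolin [16]. Valuations are used for this purpose in [17], and Lipschitz centers in [18]. Recall that *Nash* means analytic and semialgebraic.

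**LEMMA 4.** *Given finitely many functions on $\mathbb R^d$, there is a semialgebraic bi-Lipschitz change of coordinates of $\mathbb R^d$ after which $z_j>0$ and $z_{j+1}=o(z_j)$ along $\mathfrak r$, and each function is, on some region, either zero or of the form*

$$c\,z^\gamma U(s_1,\dots,s_m).$$

*Here $c\ne0$, the $s_k$ are infinitesimal monomials, $U$ is Nash near $0$, and $U(0)=1$.*

PROOF. We use induction on $d$, the case $d=0$ being trivial. The germs of functions along $\mathfrak r$ form a real closed field $R$, valued by order of magnitude, with residue field $\mathbb R$. Single out a coordinate $v$, and let $R_0$ be the subfield of germs depending only on the other coordinates. Choose an open cell $S=\{\theta_-<v<\theta_+\}$ in $\mathfrak r$ on which the given functions are Nash. Infinite $\theta_\pm$ are to be ignored below.

We claim that some $\theta_0\in R_0$ has the following property. Whenever $\theta\in R_0$ and $t=|v-\theta|=O(v-\theta_0)$, the germ $t$ is not comparable with $\theta-\theta_\pm$, and each given nonzero germ has the form

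$$a_0t^{\lambda_0}U(a_1t^{\lambda_1},\dots,a_mt^{\lambda_m}).\tag{4}$$

Here $a_k\in R_0$, $\lambda_k\in\mathbb Q$, the arguments of $U$ tend to zero, and $U$ is Nash with $U(0)=1$.

Suppose first that some $v-\theta_0$ is comparable with no element of $R_0$. Then $\theta-\theta_0=o(v-\theta_0)$, so the same is true of $t$. Every nonzero finite sum $\sum a_kt^{\lambda_k}$ has a single dominant term. Hence every nonzero element of $F=R_0(t^{\mathbb Q})$ has the form (4).

Otherwise, for every $c\in R_0$ there is $\theta_0\in R_0$ with $v-\theta_0=o(v-c)$. Put $F=R_0(v)$. Finitely many elements of $F$ involve finitely many irreducible factors $v-c$ and $(v-c)^2+c_1^2$. Choose $\theta_0$ with $v-\theta_0=o(v-c)$ for all these $c$ and for $c=\theta_\pm$. Then $t=o(\theta-c)$, and each factor has the form (4) with $\lambda_0=0$.

In both cases $R$ is algebraic over $F$, and $F$ has divisible value group and residue field $\mathbb R$. The henselization of $F$ is therefore real closed [19, §4.3], and so equals $R$. Each nonzero germ is thus an element of $F$ times a germ with limit 1. The latter lies in a local étale extension of the valuation ring of $F$. By the implicit function theorem it is a Nash function of finitely many elements of $F$ that tend to zero. This proves the claim.

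Do this for every coordinate $v$, and let $\rho$ be the least of the resulting germs $|v-\theta_0|$. Apply (L) to the graph of the corresponding $\theta_0$. We obtain a coordinate $v$, possibly a different one, and a Lipschitz function $\theta$ of the remaining coordinates with $v-\theta=O(\rho)$. Since $\rho$ is least, the claim applies to this $v$ and $\theta$. Take $z_d=\pm(v-\theta)$, with the sign that makes it positive.

Apply the induction hypothesis to the remaining coordinates, the $a_k$, the functions $\theta-\theta_\pm$, and the indicator of an open member of the projected ultrafilter that lies in the base of $S$ and on which $\theta$ is Nash. Then (4) takes the required form. On a sufficiently small region, the sign of $v-\theta_\pm$ is that of the dominant one of $\theta-\theta_\pm$ and $v-\theta$. That region therefore lies in $S$, and the identities extend to it by analytic continuation.

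Finally, if $z_d/z_j\to c\in(0,\infty)$ for some $j<d$, replace $z_d$ by $\tilde z_d=\pm(z_d-cz_j)$. Since $z_d=z_j(c\pm\tilde z_d/z_j)$, all expressions keep their form, and every old region contains a new one. After finitely many such steps no two coordinates are comparable, and we reorder them. ∎

Fix such coordinates. Let $\mathcal H_j$ be the ring of functions $U(s_1,\dots,s_m)$, where $U$ is any Nash germ at $0$ and the $s_k$ are infinitesimal monomials in $z_1,\dots,z_j$. Let $\mathcal S_j$ consist of finite sums of such functions multiplied by monomials in $z_1,\dots,z_j$. Write $\mathcal H=\mathcal H_d$ and $\mathcal S=\mathcal S_d$. Since $z_j=o(z_i)$ for $i<j$, every partial derivative maps $z_j^\lambda\mathcal H_j$ into $z_j^{\lambda-1}\mathcal H_j$.

Each $\phi\in\mathcal S$ has a unique expansion in monomials, convergent on a region. It is a Laurent series in roots of the $z_j$. By Dickson's lemma, if $\phi\ne0$ there is a largest order of magnitude among its terms, and only finitely many terms have that order.

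We can also *truncate*. If $\phi\in\mathcal S_j$ and $m$ is a monomial in $z_1,\dots,z_j$, the terms of $\phi$ that are $o(m)$ add up to $mX$, where $X\in\mathcal H_j$ has limit zero. Indeed, in $z^\gamma U(s)$ these terms correspond to a monomial ideal in the variables $s$. By inclusion and exclusion, the part of $U$ in that ideal is a finite sum of monomials of the ideal multiplied by Nash germs.

**LEMMA 5.** *Let $\phi\in\mathcal S$, and let $\lambda>0$ be rational.*

(I) *If $\phi$ is bounded on a region, then $\phi\in\mathcal H$.*

(II) *Suppose that, for each $j$, every term of $\phi$ involving $z_j$ is a constant multiple of $z_j^\lambda$ or is $o(z_j^\lambda)$. Then*

$$\phi=c+\sum_jz_j^\lambda X_j,\qquad X_j\in\mathcal H_j,$$

*and the sum stops at the last variable occurring in $\phi$. The hypothesis holds if $\phi$ is Hölder continuous with exponent $\lambda$ on a region. It holds with $\lambda=1$ if $\nabla\phi$ is bounded on a region.*

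PROOF. (I) Let $m$ be a monomial of largest order in $\phi$. For fixed $\tau\in(0,\infty)^d$, the point $(\tau_jz_j)$ enters every region as $z$ moves along $\mathfrak r$. The quotient $\phi((\tau_jz_j))/m(z)$ tends to a combination $P(\tau)$, with nonzero coefficients, of the monomials of largest order. Thus $m$ cannot tend to infinity. If $m$ has a positive limit, then $P$ is bounded and hence constant. So every nonconstant term is infinitesimal, and truncation gives (I).

(II) By truncation, subtracting some $z_d^\lambda X_d$ leaves a subseries free of $z_d$. We show that this remainder lies in $\mathcal S_{d-1}$, so that we can continue by induction. In any expression for it, each infinitesimal monomial containing $z_d$ is a positive power of some $z_d/m_+$ or $m_-/z_d$, with $m_\pm$ free of $z_d$. If both kinds occur, substitute $z_d=\sqrt{m_+m_-}$, using the least $m_+$ and the greatest $m_-$. All these monomials stay infinitesimal. If only one kind occurs, only finitely many of their powers contribute to the terms free of $z_d$, and the coefficients of those powers are Nash in the other monomials.

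For the last assertions, apply (I) to $z_j^{-\lambda}\{\phi(\dots,2z_j,\dots)-\phi(z)\}$ or to $\partial_j\phi$. ∎

In Lemmas 6 and 7, both points move along the filter generated by the regions, and $N=|\delta z|^2$. Put $B(\phi)=\delta\phi-\sum_i(\partial_i\phi)\,\delta z_i$. Then

$$B(\phi\psi)=\phi B(\psi)+\psi B(\phi)+\delta\phi\,\delta\psi.\tag{5}$$

**LEMMA 6.** *If $X\in\mathcal H_j$, then $z_j\,\delta X\in\mathcal J_0$ and $z_j^2B(X)\equiv0$.*

PROOF. First let $X=s=z^\sigma$ be an infinitesimal monomial. Let $e_1,\dots,e_j$ be the unit vectors of $\mathbb Q^j$, and put

$$\omega=2e_j+\sigma,\qquad\psi(\gamma)=z^{\omega-\gamma}z'^\gamma\quad(\gamma\in\mathbb Q^j).$$

Regard $\psi$ as taking values in the kernels modulo negligible ones, ordered by the image of $\Sigma_2$. This cone is pointed. Every second difference of $\psi$ is the square of a binomial, so $\psi$ is convex.

Let $\Gamma$ be the convex cone consisting of $0$ and the exponents of infinitesimal monomials. It contains $\sigma$, and it contains $e_k-e_i$ for $k\ge i$. Call the segment $[\gamma,\gamma+2e_i]$ *good* if $\gamma$ and $\omega-2e_i-\gamma$ lie in $\Gamma$. The second difference of $\psi$ across a good segment is $z^{\omega-2e_i-\gamma}z'^\gamma(\delta z_i)^2\equiv0$. Hence $\psi$ is affine on every good segment.

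For rational $\tau\in[0,1]$ consider the boxes

$$P_i=e_j+\tau\sigma+\sum_{k=i}^j[-1/j,1/j]\,e_k.$$

Every segment in $P_i$ parallel to $e_i$ lies in a good segment, namely one with

$$\gamma=\tau\sigma+(e_j-e_i)+\sum_{k>i}t_k(e_k-e_i),\qquad|t_k|\le1/j.$$

We show by downward induction that $\psi$ is affine on $P_i$, starting from the single point $P_{j+1}$. For $u\in P_{i+1}$ and $|t|\le1/j$ we have $\psi(u+te_i)+\psi(u-te_i)=2\psi(u)$. The right side is affine in $u$ and both terms on the left are convex, so both are affine. Now take a parallelogram in $P_i$ with two sides parallel to $e_i$ and two parallel to $P_{i+1}$. The value of $\psi$ at its center is the mean of the values at its vertices. The convexity inequalities along the two diagonals must therefore be equalities, and so $\psi$ is affine on $P_i$.

The boxes $P_1$ overlap as $\tau$ varies, so $\psi$ agrees on all of them with one affine function. Subtract that function to obtain $\psi_0$. It is convex and vanishes on a box, hence is nonnegative. It vanishes on $e_j+[0,1]\sigma$, and therefore on the good segments

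$$[0,2e_j],\qquad[\sigma,\omega],\qquad[e_j-e_i,e_j+e_i].$$

Moreover

$$\psi(0)-\psi(e_i)-\psi(e_j)+\psi(e_i+e_j)=(sz_j/z_i)\,\delta z_i\,\delta z_j\equiv0,$$

so $\psi_0(e_i)=0$ as well. It follows that

$$(\delta(z_j\sqrt s))^2=\psi(0)-2\psi(\omega/2)+\psi(\omega)\equiv0,$$

$$z_j^2B(s)=\psi(\sigma)-\psi(0)-\sum_i\sigma_i(\psi(e_i)-\psi(0))\equiv0.$$

The first relation, applied to $s^2$, gives $z_j\,\delta s=\delta(z_js)-s'\delta z_j\in\mathcal J_0$.

For general $X=U(s_1,\dots,s_m)$ we may assume $U(0)=0$. By the Artin–Mazur description of Nash germs [20, Chapter 8], $X$ is a component of a vector $\mathbf X$ of Nash functions of $s$, vanishing at $0$, that solves a polynomial system $P(s,\mathbf X)=0$ whose Jacobian $P_{\mathbf X}$ is invertible at the origin.

Subtracting the equations at the two points gives $A_1\delta\mathbf X+A_2\delta s=0$, with matrices over $\mathcal A$ and $\lim\det A_1\ne0$. Thus the components of $(\det A_1)\,\delta(z_j\mathbf X)$ lie in $\mathcal J_0$. By Lemma 2(III), so do those of $z_j\delta\mathbf X$. Taylor's formula shows that $P_{\mathbf X}B(\mathbf X)+P_sB(s)$ is an $\mathcal A$-combination of products of two components of $(\delta s,\delta\mathbf X)$. Multiplying by $z_j^2P_{\mathbf X}^{-1}$ finishes the proof. ∎

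Call $\phi\in\mathcal S$ *Lipschitz* if its gradient is bounded on a region. By Lemmas 5 and 6, $\delta\phi$ is then a real linear combination of the $\delta z_j$ modulo $\mathcal J_0$. From (3), (5) and Lemma 6 we also get

$$z_j^{2-\lambda}B(z_j^\lambda X)\equiv(\lim X)\,E_\lambda(z_j,z_j'),\qquad X\in\mathcal H_j,\quad0<\lambda\le2.\tag{6}$$

**LEMMA 7.** *Let $g\in\mathcal S$ and $dg=\sum\eta_k\,d\phi_k$, where the $\eta_k,\phi_k\in\mathcal S$ are Lipschitz. Then $\delta g-\sum\eta_k\,\delta\phi_k\equiv Q(\delta z)$ for a real quadratic form $Q$.*

PROOF. Split the functions by Lemma 5, absorbing into $g$ the terms in which $\eta_k$ is constant. We may then assume $\eta_k\in z_j\mathcal H_j$ and $\phi_k\in z_l\mathcal H_l$, where $j$ and $l$ depend on $k$. If $j<l$, replace $g$ by $g-\eta_k\phi_k$ and $\eta_k\,d\phi_k$ by $-\phi_k\,d\eta_k$. This changes the kernel by $-\delta\eta_k\,\delta\phi_k$, which is equivalent to a quadratic form. So we may assume that always $j\ge l$.

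The kernel equals $B(g)-\sum\eta_kB(\phi_k)$, and each $\eta_kB(\phi_k)$ is negligible by (6) with $\lambda=1$. Since $\partial_i\phi_k=0$ for $i>l$, we have $\partial_ig\in z_i\mathcal H$ for each $i$. Hence Lemma 5(II) applies to $g$ with $\lambda=2$, and (6) gives the result. ∎

**PROOF OF THEOREM 1.** *Step 1: estimates.* The convex functions $f$ and $Lh-f$ have a differentiable sum, so $f$ is $C^1$. Put $\xi=\nabla f(x)$ and

$$K(x,x')=f(x')-f(x)-\langle\xi,x'-x\rangle=f(x')+f^*(\xi)-\langle x',\xi\rangle.$$

This kernel has rank at most $n+2$. Since $f$ is strictly convex and superlinear, $\nabla f$ is bijective, and (2) amounts to $K\in\Sigma_D$. We may assume $\nabla f(0)=0$.

Use the coordinates $w_i=(\operatorname{sgn}x_i)|x_i|^{p_i/2}$, and put $\beta_i=2/p_i$ and $\alpha_i=2-\beta_i$. For $f=h$, the $i$th summand of $K$ is $Y_{\beta_i}(|w_i|,|w_i'|)$ when $w_iw_i'\ge0$. Otherwise it lies between two positive multiples of $w_i^2+w_i'^2$. Consequently, for our $f$,

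$$C^{-1}|\delta w|^2\le K\le C|\delta w|^2.\tag{7}$$

We shall use the identity

$$K(x,x'')=K(x,x')+K(x',x'')+\langle\xi'-\xi,x''-x'\rangle.\tag{8}$$

For $\rho>0$ with $\rho\ge|\delta w|$ we have

$$|\delta x_i|\le C\rho(\rho+|w_i|)^{\beta_i-1},\qquad|\delta\xi_i|\le C\rho(\rho+|w_i|)^{\alpha_i-1}.\tag{9}$$

The first estimate is elementary. For the second, obtain $x''$ from $x'$ by moving $w_i'$ a distance $\rho$ away from zero, and apply (7) and (8).

If $p_i>2$, then $\alpha_i>1$, so (9) shows that $\xi_i$ is constant, hence zero, on $x_i=0$. By (9) and convexity,

$$|\xi_i|\le C|w_i|^{\alpha_i},\qquad\xi_ix_i\ge0\qquad(p_i>2).\tag{10}$$

*Step 2: localization.* It suffices to prove $K\in\Sigma_D$ on some rectangle for every pair $\mathfrak u,\mathfrak u'$ of ultrafilters of semialgebraic sets. Indeed, by compactness of the space of ultrafilters, finitely many such rectangles cover $\mathbb R^n\times\mathbb R^n$. Refine them to a partition into rectangles, multiply the factors by indicator functions, and add.

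We may also assume that $\xi_ix_i'\ge0$ whenever $p_i>2$. To see this, obtain $x''$ from $x'$ by replacing with zero each coordinate for which $p_i>2$ and $x_ix_i'<0$. By (10) and convexity, $f(x')\ge f(x'')$. Summing over the replaced coordinates,

$$K(x,x')-K(x,x'')=f(x')-f(x'')+\sum|\xi_i||x_i'|\in\Sigma_1.$$

So it is enough to treat the image of $\mathfrak u'$ under $x'\mapsto x''$.

*Step 3: a common chart.* Call a function of one of the two points *short* if its absolute value is at most $C|\delta w|$ on a rectangle. Let $d$ be least such that there are a bi-Lipschitz embedding $\Phi:\mathbb R^d\to\mathbb R^n$ and maps $z=z(w)$, $z'=z'(w')$ into $\mathbb R^d$ for which $w-\Phi(z)$ and $w'-\Phi(z')$ are short. The identity maps show that $d\le n$. On a rectangle we have $|\delta z|\le C|\delta w|$.

If $Z\subset\mathbb R^d$ is nonempty and nowhere dense, neither $\operatorname{dist}(z,Z)$ nor $\operatorname{dist}(z',Z)$ is short. Otherwise (L) would give a Lipschitz graph at short distance from both $z$ and $z'$, and projecting onto it would lower $d$.

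It follows that $z$ and $z'$ carry $\mathfrak u$ and $\mathfrak u'$ to the same ultrafilter $\mathfrak r$. For if $z\in S$ and $z'\notin S$, then $\operatorname{dist}(z,\partial S)\le|\delta z|$. It also follows that all members of $\mathfrak r$ have interior points.

A bar will denote evaluation at $\bar w=\Phi(z)$ or at $\bar w'=\Phi(z')$. Let $I$ be the set of $i$ for which $\bar w_i$, equivalently $\bar w_i'$, is short. Put

$$a=|w-\bar w|+\sum_{i\in I}|\bar w_i|,\qquad b=|w'-\bar w'|+\sum_{i\in I}|\bar w_i'|.$$

Both functions are short. Therefore $a=o(\bar w_i)$ and $b=o(\bar w_i')$ for $i\notin I$, and for every $Z$ as above

$$a=o(\operatorname{dist}(z,Z)),\qquad b=o(\operatorname{dist}(z',Z)).\tag{11}$$

Call $a$ and $b$ *linked* if some function $\phi\ge0$ on $\mathbb R^d$ satisfies

$$a=O(\phi(z)),\quad\phi(z')=O(b),\qquad\text{or}\qquad\phi(z)=O(a),\quad b=O(\phi(z')).$$

If they are not linked, then $a,b>0$, and for each $\phi\ge0$ either $\phi(z)=o(a)$ and $\phi(z')=o(b)$, or $a=o(\phi(z))$ and $b=o(\phi(z'))$.

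Apply Lemma 4 to $\bar f$, the $\bar w_i$, the $\bar\xi_i$ and, in the linked case, $\phi$. We keep the letter $z$ for the new coordinates. By (11), $a=o(z_j)$ and $b=o(z_j')$ for all $j$. Changing the signs of some $x_i$, we may assume $\bar w_i\ge0$.

*Step 4: the kernel on the chart.* In this step we work in the setting of Lemmas 6 and 7. Fix $i$ with $p_i\ne2$, and omit the index. We claim that

$$\bar\xi=\xi^0+\Xi\,\bar w^\alpha,\tag{12}$$

where $\Xi\in\mathcal H$ and $\eta=\Xi\bar w$ is Lipschitz. If $p_i>2$, then $\xi^0=0$ and $\Xi\ge0$. If $p_i<2$, then $\xi^0=c+\sum z_j^\alpha X_j$ with $X_j\in\mathcal H_j$, the sum being over those $j$ for which $\bar w=o(z_j)$.

For $p_i<2$, (9) shows that $\bar\xi$ is Hölder continuous with exponent $\alpha$. So when $\bar w=0$, the claim holds with $\Xi=0$ by Lemma 5 or (10). Otherwise let $m$ be the leading monomial of $\bar w$. By (9) and Lemma 5(I), $\partial_j\bar\xi\in m^{\alpha-1}\mathcal H$. For $p_i>2$, this and (10) prove the claim.

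For $p_i<2$, let $\Xi\bar w^\alpha$ be the sum of the terms of $\bar\xi$ that are constant multiples of $m^\alpha$ or are $o(m^\alpha)$. Its derivatives also lie in $m^{\alpha-1}\mathcal H$, so $\eta$ is Lipschitz. Suppose a remaining term involved some $z_j=O(m)$. By Hölder continuity it would be a constant multiple of $z_j^\alpha$, and by the bound on $\partial_j\bar\xi$ it would be a constant multiple of $z_jm^{\alpha-1}$. Then $z_j=m$, and the term would already have been removed. Lemma 5(II) now gives the claim.

Suppose $\xi^0$ is not constant, so that $\alpha<1<\beta$. Let $\rho$ be the smallest $z_j$ with $\bar w=o(z_j)$. The first and second derivatives of $\xi^0$ lie in $\rho^{\alpha-1}\mathcal H$ and $\rho^{\alpha-2}\mathcal H$, and $\rho^\beta B(\xi^0)$ is dominated by (6). Interchanging the two points, we find that

$$V'\delta\xi^0\equiv\sum_kV'(\partial_k\xi^0)'\,\delta z_k\qquad\text{whenever }V'/\rho'^\beta\to0.\tag{13}$$

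This applies to $V'=\bar x'$. The functions $\zeta_k=\bar x\,\partial_k\xi^0$ are Lipschitz, since their gradients are bounded by $C(\bar w/\rho)^{\beta-1}$.

Restore the index $i$. For $p_i=2$ put $\xi_i^0=\Xi_i=0$ and $\eta_i=\bar\xi_i$. The function $g=\bar f-\sum\xi_i^0\bar x_i$ satisfies

$$dg=\sum_i\beta_i\eta_i\,d\bar w_i-\sum_{i,k}\zeta_{ik}\,dz_k,$$

$$K(\bar x,\bar x')=\delta g-\sum_i\beta_i\eta_i\,\delta\bar w_i+\sum_i\bar x_i'\,\delta\xi_i^0-\sum_i\Xi_iE_{\beta_i}(\bar w_i,\bar w_i').$$

By (13) and Lemma 7, the first three parts together are equivalent to a quadratic form in $\delta z$.

In the last part, replace $\Xi_i$ by its limit and $E_{\beta_i}$ by $T_{\beta_i}$, at the cost of another quadratic form. Since $\bar w_i$ is Lipschitz, its leading monomial is $1$, or some $z_j$, or $z_js$ with $s\in\mathcal H_j$ infinitesimal. Lemma 3 lets us replace $\bar w_i$ by its leading term, and in the first and third cases the result is negligible. Thus

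$$K(\bar x,\bar x')\equiv\bar Q(\delta z)+\sum_{j=1}^dG_j(z_j,z_j'),\qquad G_j=\sum_ic_{ij}T_{\beta_i},\tag{14}$$

where $c_{ij}\le0$ if $p_i>2$. Letting $z'\to z$ in a small region and using (7), we see that the quadratic form $\bar Q$ is positive definite.

*Step 5: the whole kernel.* Return to $\mathfrak u,\mathfrak u'$, and take $N=a^2+b^2+|\delta z|^2$. On a rectangle, $K\ge N/C$. The relations of Step 4 remain valid, and so does (13) for any function $V'$ of the second point satisfying its hypothesis. Two applications of (8) give

$$K(x,x')=K(\bar x,\bar x')+K(x,\bar x)+K(\bar x',x')+\sum_i\bigl(A_i\,\delta\bar x_i+A_iV_i'+V_i'\,\delta\bar\xi_i\bigr),$$

where $A_i=\bar\xi_i-\xi_i$ and $V_i'=x_i'-\bar x_i'$. Along an ultrafilter every bounded function has a limit. So the second and third terms are equivalent to multiples of $a^2$ and $b^2$. If $p_i=2$, the $i$th summand is equivalent to a quadratic form in $a,b,\delta z$.

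Let $p_i\ne2$, and again omit the index. By (9),

$$A=O(a(a+\bar w)^{\alpha-1}),\qquad V'=O(b(b+\bar w')^{\beta-1}),$$

where the bounds are read as zero if $a$ or $b$, respectively, is zero. If $\xi^0$ is not constant, then $V'=o(\rho'^\beta)$ and $V'(\partial_k\xi^0)'=o(b)$. Hence $V'\delta\xi^0\equiv0$ by (13).

Suppose $i\notin I$. Write $A=\tilde a\bar w^{\alpha-1}$ and $V'=\tilde b\bar w'^{\beta-1}$, with $\tilde a=O(a)$ and $\tilde b=O(b)$. Both $\tilde a/\bar w$ and $\tilde b/\bar w'$ tend to zero. Using (3) and Lemma 3,

$$A\,\delta\bar x=(\tilde a/\bar w)\bigl(\beta\bar w\,\delta\bar w+E_\beta(\bar w,\bar w')\bigr)\equiv\beta\tilde a\,\delta\bar w,$$

$$AV'=\frac{\tilde a\tilde b}{\bar w\bar w'}\bigl(\bar w\bar w'+(\beta-1)\bar w\,\delta\bar w+E_\beta(\bar w,\bar w')\bigr)\equiv\tilde a\tilde b,$$

$$V'\delta(\Xi\bar w^\alpha)=\Xi V'\delta(\bar w^\alpha)+\tilde b\bar w'\delta\Xi\equiv\alpha\Xi\tilde b\,\delta\bar w+\tilde b(\delta\eta-\Xi\,\delta\bar w).$$

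Each of these is equivalent to a quadratic form in $a,b,\delta z$.

Suppose $i\in I$. Then $\bar w\le a$ and $\bar w'\le b$. Apart from $V'\delta\xi^0$, the summand consists of functions of one point that are $O(a^2)$ or $O(b^2)$, together with the mixed part

$$Ax'-\Xi\bar w^\alpha V'.$$

This is an element of $\mathcal A$ times $a^\alpha b^\beta$, which is dominated because $Y_\beta\in\Sigma_2$. If $p_i>2$, the mixed part equals $-\xi x'+\bar\xi\bar x'$. When $a$ and $b$ are not linked we have $\bar w=o(a)$, and then its limiting coefficient is nonpositive by Step 2.

Altogether,

$$K\equiv Q(a,b,\delta z)+\sum_{j=1}^dG_j(z_j,z_j')+G_0(a,b),\qquad G_0=\sum_ic_{i0}a^{\alpha_i}b^{\beta_i}.\tag{15}$$

Here $Q$ is a quadratic form with $Q(0,0,\cdot)=\bar Q$. If $a$ and $b$ are not linked, then $c_{i0}\le0$ for $p_i>2$.

If they are linked, we treat the first alternative in the definition. The other is handled in the same way with the two points interchanged. For $d\ge1$ we have $\phi=o(z_d)$, so $\delta\phi$ is small by Lemmas 4 and 6. For $d=0$ we have $\delta\phi=0$. It follows that $a-\lambda b$ is small for some $\lambda\ge0$. Then $a^\alpha b^\beta\equiv\lambda^\alpha b^2$. For $\lambda>0$ this follows from Lemma 3 applied to $a$ and $\lambda b$. For $\lambda=0$ it follows from $0\preceq a^\alpha b^\beta\preceq C_\epsilon a^2+\epsilon b^2$. So in the linked case we may take $G_0=0$ and $Q$ independent of $a$.

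*Step 6: separation of the variables.* Complete the squares in $Q$ in the order $\delta z_1,\dots,\delta z_d$:

$$Q=\sum_j\sigma_j(\hat z_j'-\hat z_j)^2+Q_0(a,b).$$

Here $\hat z_j$ is $z_j$ plus a linear combination of $z_{j+1},\dots,z_d,a$, and $\hat z_j'$ is $z_j'$ plus a linear combination of $z_{j+1}',\dots,z_d',b$. Thus $\hat z_j/z_j$ and $\hat z_j'/z_j'$ tend to 1. Put

$$F_j(t,t')=\sigma_j(t'-t)^2+G_j(t,t'),\qquad F_0=Q_0+G_0.$$

By Lemma 3,

$$K\equiv\sum_{j=1}^dF_j(\hat z_j,\hat z_j')+F_0(a,b).\tag{16}$$

In each of the forms $F_0,\dots,F_d$, the exponents of $t'$ lie in $\{0,1,2,\beta_1,\dots,\beta_n\}$. The coefficients with exponent in $(0,1)$ are nonpositive. So each form has at most $\ell+1$ sign changes. If it also has at most $n+2$ terms, it has at most $\kappa+1$ sign changes. A nonnegative form has an even number of sign changes, and this number is then at most $2(D-1)$.

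*Step 7: positivity.* Fix $j\ge1$. Choose $v\in\mathbb R^d$ with $v_j=1$ and $v_l=0$ for $l>j$, such that the first $j-1$ completed squares vanish at $(0,0,v)$. For $t>0$ put $z(t)=z+(t-1)z_jv$. As $z$ moves along $\mathfrak r$, the point $z(t)$ enters every region. Evaluate (14) at $z(t),z(t')$ and divide by $z_j^2$. Since each $G_l$ vanishes to third order on the diagonal, the limit is $F_j(t,t')$.

Therefore $F_j\ge(t'-t)^2/C$. Rank cannot increase in a pointwise limit, so $F_j$ has at most $n+2$ terms. Its coefficients at exponents 0 and 2 are positive. As it vanishes on the diagonal, its coefficient at some $\beta\in(0,2)$ is negative. For small $\epsilon>0$, the form $F_j-\epsilon Y_\beta$ is nonnegative and has the same signs as $F_j$. By Lemma 1,

$$F_j-c(t'-t)^2\in\Sigma_D\quad\text{for some }c>0.\tag{17}$$

It remains to treat $F_0$. By (11), for every constant vector $v$, both $z+av$ and $z'+bv$ induce the ultrafilter $\mathfrak r$.

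In the linked case $F_0=c_0b^2$. If $b=0$, then $a=0$. Otherwise every rectangle contains a pair of points with $z=z'+bv$, because the image under $z$ of a member of $\mathfrak u$ belongs to $\mathfrak r$. Choose $v$ so that all $\hat z_j'-\hat z_j$ vanish at such pairs. Then (16) and $K\ge N/C$ give $c_0>0$. In either event $F_0(a,b)\equiv c(a^2+b^2)$ with $c>0$.

Suppose $a$ and $b$ are not linked. For any function $\phi$ that is nonzero along $\mathfrak r$, Lemma 4 applied to $\phi$, together with (11), gives $\phi(z+av)/\phi(z)\to1$. Hence, for each constant $t>0$, the three quantities

$$ta-\phi(z+av),\qquad a-\phi(z),\qquad b-\phi(z')$$

have the same sign. By cell decomposition, $(z+av,ta)$, $(z,a)$ and $(z',b)$ induce the same ultrafilter on $\mathbb R^{d+1}$.

Choose vectors $v,v'$ such that all completed squares vanish at $(t,t',t'v'-tv)$. Take any rectangle and finitely many positive values of $t$ and $t'$. By the preceding paragraph, for a suitable value $(z^\circ,a^\circ)$ of $(z,a)$ the rectangle contains pairs $w(t),w'(t')$ at which

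$$(z,a)=(z^\circ+ta^\circ v,\ ta^\circ),\qquad(z',b)=(z^\circ+t'a^\circ v',\ t'a^\circ).$$

By (16), the values of $K/(a^\circ)^2$ at these pairs tend to $F_0(t,t')$ as the rectangle shrinks. Thus $F_0\ge(t^2+t'^2)/C$, and $F_0$ has at most $n+2$ terms. Lemma 1 gives $F_0-c(t^2+t'^2)\in\Sigma_D$ for small $c>0$.

Combining this with (16) and (17), in all cases

$$K\equiv H+c\Bigl(a^2+b^2+\sum_j(\hat z_j'-\hat z_j)^2\Bigr),\qquad H\in\Sigma_D,\quad c>0.$$

The bracket is a positive definite quadratic form in the differences $a,b,\delta z_j$, so it is $\succeq N/C$. It absorbs the negligible error, and $K\in\Sigma_D$. This proves (2).

*Step 8: the representations.* By (2), $t\ge f(x)$ if, and only if, there are $t_0\ge0$ and positive semidefinite $D\times D$ matrices $X_\nu$ with

$$t+f^*(y)-\langle x,y\rangle=t_0+\sum_\nu\langle b_\nu(y),X_\nu b_\nu(y)\rangle\quad\text{for all }y.$$

These equations are affine in $(x,t,t_0,X_\nu)$, so finitely many of them imply the rest. Likewise $t\ge\tilde f(y,\lambda)$ if, and only if, $\lambda\ge0$ and there are such $t_0,X_\nu$ with

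$$t+\lambda f(x)-\langle x,y\rangle=t_0+\sum_\nu\langle a_\nu(x),X_\nu a_\nu(x)\rangle\quad\text{for all }x.$$

Both epigraphs therefore have degree at most $D$. ∎

**PROOF OF THEOREM 2.** Put $k=D(\mathbf p)-1$, so that $2k-1\le\kappa$. Select one index for each distinct $p_i<2$, one index with $p_i>2$ if there is any, and one further index $i_0$ if any is left. This gives $\kappa$ indices, of which we keep $2k-1$. The discarded variables can be restored at the end by adding $|x_i|^{p_i}/p_i$, so we assume $n=2k-1$.

If $i_0$ was kept, let $x^0$ be the corresponding unit vector and put $\hat p_{i_0}=2$. Otherwise let $x^0=0$. For the other indices put $\hat p_i=p_i$. Number the variables so that $\hat p_1>\dots>\hat p_n$. Only $\hat p_1$ can exceed 2. In this proof $\beta_i=2/\hat p_i$ and $\alpha_i=2-\beta_i$.

*Step 1: a positive form outside $\Sigma_k$.* There is a nonzero form $P_0$ with the $2k+1$ exponents $0,\beta_1,\dots,\beta_n,2$ that has double zeros at $t'/t=1,\dots,k$. By Descartes' rule it has no further positive zeros and its coefficients alternate in sign. We may take $P_0\ge0$. For $\epsilon>0$ put

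$$P=P_0+\epsilon(t^2+t'^2)=c_0t^2-\sum_iu_it^{\alpha_i}t'^{\beta_i}+c_1t'^2.$$

Note that $u_1>0$. We claim that, for small $\epsilon$, the form $P$ does not lie in $\Sigma_k$ on any square $0<t,t'<t_0$.

Suppose it does. Expand the factors of the squared kernels in Puiseux series, and take the homogeneous parts of the lowest degree that occurs. Their squares cannot cancel, so this degree is 1 and their squares add up to $P$. Each such part $\phi$ is a limit of rescaled kernels of rank at most $k$, so it has at most $k$ terms. Its exponents of $t'$ lie in $[0,1]$, since extreme exponents cannot cancel either.

Thus $\phi(1,e^s)$ solves an equation $\prod_{j=1}^k(d/ds-\lambda_j)\phi=0$ with all $\lambda_j\in[0,1]$. A nonzero solution of such an equation has at most $k-1$ real zeros. Compactness in the $\lambda_j$ and in the normalized initial data gives

$$\phi(1,k+1)^2\le C\sum_{j=1}^k\phi(1,j)^2,$$

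with $C$ depending only on $k$. Summing over $\phi$ gives $0<P_0(1,k+1)\le C'\epsilon$, which fails for small $\epsilon$. Fix such a form $P$.

*Step 2: a homogeneous function.* Call a function *homogeneous* if the substitution $x_i\mapsto\tau^{\beta_i}x_i$ multiplies it by $\tau^2$. The functions

$$f_0(x)=\sup_{t\ge0}\Bigl(\sum_it^{\alpha_i}x_i-c_0t^2\Bigr),\qquad h_1(x)=\Bigl(\sum_i|x_i|^{2\hat p_i}\Bigr)^{1/2}$$

are convex, nonnegative and homogeneous, and $h_1$ is $C^2$ away from the origin. The strict positivity of $P$ and the inequality $u_1>0$ give

$$f_0(0,u_2,\dots,u_n)\le f_0(u)<c_1.$$

For small $\epsilon_1>0$ and large $L_1$ put

$$f_1(x)=\min_v\{(f_0+\epsilon_1h_1)(x-v)+L_1h_1(v)\}.$$

This function is convex, homogeneous, and positive away from the origin. By Dini's theorem on $\{h_1=1\}$, we have $f_0\le f_1\le f_0+\epsilon_1h_1$ when $L_1$ is large. For $x\ne0$, a minimizing $v$ is nonzero, since otherwise $\nabla f_1(x)=0$ and $x$ would minimize $f_1$. The bound

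$$f_1(x+e)\le f_1(x)+L_1\{h_1(v+e)-h_1(v)\}$$

then shows that $\nabla f_1$ is locally Lipschitz away from the origin.

Let $\chi(s)=|s|$ for $|s|\ge1$, and $\chi(s)=(1+s^2)/2$ otherwise. For $r>0$ define the smoothed maximum

$$M(s,t;r)=\frac{s+t}2+r\,\chi\Bigl(\frac{s-t}{2r}\Bigr).$$

It is jointly convex, nondecreasing in each variable, and has a locally Lipschitz gradient. It lies between $\max(s,t)$ and $\max(s,t)+r/2$, and it equals $\max(s,t)$ when $|s-t|\ge2r$. Put

$$f_2(x)=(1+\epsilon_1)f_1(0,x_2,\dots,x_n),\qquad f_3=M(f_1,f_2;\epsilon_1f_1/4),\qquad f_3(0)=0.$$

Then $f_3$ is convex, homogeneous and $C^1$. Also $f_3\ge f_0$, and $f_3(u)<c_1$ if $\epsilon_1$ is small.

Away from the origin, $f_3=f_1$ near the $x_1$-axis and $f_3=f_2$ near the hyperplane $x_1=0$. So its Hessian is bounded near $\{h_1=1\}$, and there $f_3$ is independent of $x_1$ when $x_1$ is small. Since $\hat p_i\le2$ for $i>1$, homogeneity gives the matrix inequality

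$$\nabla^2f_3\le C\operatorname{diag}(|x_i|^{\hat p_i-2})\tag{18}$$

outside a nowhere dense set.

*Step 3: a function of class $\mathbf p$.* Let $h_0$ be $h$ minus its tangent at $x^0$. Put $F(x)=f_3(x-x^0)$ and $G=C_1h_0-3$, with $C_1$ so large that $G>F+2$ on the sphere $|x-x^0|=\frac12$. Define $f_4=M(F,G;1)$ inside this sphere and $f_4=G$ outside. Then $f_4$ is convex and $C^1$, and it equals $F$ near $x^0$.

Inside the sphere, (18) gives $\nabla^2F\le C\nabla^2h$. The vector $\nabla(F-G)$ is bounded there, and if $\hat p_1>2$ its first component is at most $C|x_1|^{p_1-1}$ in absolute value. Hence its tensor square is also at most $C\nabla^2h$. By the chain rule, $\nabla^2f_4\le C\nabla^2h$ outside a nowhere dense set. The $C^1$ semialgebraic function $Ch-f_4$ is therefore convex. So $f=f_4+\epsilon_2h_0$ is of class $\mathbf p$ for every $\epsilon_2>0$.

For small $t>0$ and all $x$,

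$$f(x)\ge\sum_it^{\alpha_i}(x_i-x_i^0)-c_0t^2.\tag{19}$$

Inside the sphere this follows from $f_3\ge f_0$, and outside it from $G\ge4|x-x^0|$. If $\epsilon_2$ is small, the points

$$\bigl(x^0+(t'^{\beta_i}u_i)_i,\ c_1t'^2\bigr)$$

lie in the epigraph of $f$ for small $t'>0$. Their slack in inequality (19) is exactly $P(t,t')$.

We now use [11, Theorem 3.10], applied to the field of germs at $0^+$. It says that if a closed convex semialgebraic set has degree at most $k$, then the slack between a semialgebraic family of valid affine inequalities and a semialgebraic family of its points lies in $\Sigma_k$ for small $t,t'$. By Step 1, the epigraph of $f$ has degree greater than $k$. By Theorem 1, its degree is exactly $D(\mathbf p)$. ∎

**PROOF OF THEOREM 3.** For (I), introduce an upper bound variable for each $f_k$ or $\tilde f_k$ and apply Theorem 1. For (II), Theorems 1 and 2 show that the required condition is $D(\mathbf p)=2$. This means $n\le2$ or $\ell\le2$, which is the stated list. ∎
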